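\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathsf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diag}{\operatorname{diag}}

\title{Exact Non-negative Matrix Factorization\\ up to the Correlation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In non-negative matrix factorization, the weights of different features are often strongly correlated. Li and Liang (2017) showed that the features can still be approximated from a warm start, provided the pairwise moments of the weights lie below a certain bound. For non-binary weights, their bound loses a polynomial factor in the number of features. We remove this loss and lower the exponent of the sparsity from at least five to two. Our algorithm needs no initialization, runs in polynomial time, and recovers the features exactly. For fixed model parameters, it uses a nearly linear number of samples. We also show that the new bound has the optimal dependence on both the number of features and the sparsity: beyond it, different feature matrices can generate the same distribution. Its dependence on the conditioning of the weights is optimal as well for decay orders $q\le1$, which include the most general case of the earlier theorem.
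\end{abstract}

\section{Introduction}

Non-negative matrix factorization (NMF) explains each observation as a non-negative combination of a common set of features, such as the topics of a corpus or the parts of an image \citep{LS99}. The problem is NP-hard in general \citep{Vav09}, so recovery guarantees rely on a model of the data. A standard one is $y=A^*x$, where $A^*\in\R^{W\times D}$ is the feature matrix and $x$ is a random non-negative weight vector. Independent weights are the easiest to analyze, but related topics tend to appear in the same documents \citep{BL06}.

\citet{LL17} gave a guarantee that allows such dependence. In their model, $\|x\|_1\le r$, the matrix $\E[xx^\top]$ has diagonal entries at most $2k/D$ and eigenvalues at least $\lambda k/D$, and $\E[x_ix_j]\le m/D^2$ for $i\ne j$. A non-zero weight falls below $\alpha$ with probability at most $\alpha^q$, where $q\ge1$. Their main theorem states that an alternating gradient method, \textsf{AND}, goes from a constant initial error to error $\epsilon$ with $\mathrm{poly}(D,1/\epsilon)$ samples if
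\begin{equation}\label{eq:old}
m=O\left(\frac{kD^{1-1/q}\lambda^{4+4/q}}{r^{5+6/(q+1)}}\right).
\end{equation}
When $k,r,\lambda$ are constants, the strongest possible correlation is $m=\Theta(D)$. The bound \eqref{eq:old} reaches this order only for binary weights. For weights that are uniform on $[0,1]$ when non-zero, we have $q=1$, and it allows only $m=O(1)$, the order attained by independent coordinates.

In this paper we ask how much correlation the model can really bear. We show that for every $q\ge1$, exact recovery is possible in polynomial time and without initialization as soon as
\begin{equation}\label{eq:new}
m\le c\,\frac{kD\lambda^2}{r^2},
\end{equation}
where $c>0$ is an absolute constant. No theorem covering all $q\ge1$ can improve the exponent of $D$, $r$ or $\lambda$.

\subsection{Contributions}

We keep the generative model of \citet{LL17} and give a new algorithm for it. Table~\ref{tab} compares the guarantees.

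\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & \citet{LL17} & This paper\\\hline
Bound on $m$, binary weights & $kD\lambda^4/r^5$ & $kD\lambda^2/r^2$\\
Bound on $m$, $q\ge1$ & $kD^{1-1/q}\lambda^{4+4/q}/r^{5+6/(q+1)}$ & $kD\lambda^2/r^2$\\
Bound on $m$, $0<q<1$ & not covered & $kD\lambda^{1+1/q}/r^2$\\
Initialization & constant error & none\\
Recovery & error $\epsilon$ & exact\\
Samples, for fixed $k,r,\lambda,q$ & $\mathrm{poly}(D,1/\epsilon)$ & $O(D\log D)$
\end{tabular}
\caption{Guarantees in the noiseless model, with constant factors omitted.}\label{tab}
\end{table}

\subsubsection{Stronger correlations}
The bound \eqref{eq:new} exceeds \eqref{eq:old} by a factor of order $D^{1/q}r^{3+6/(q+1)}\lambda^{-2-4/q}$. In particular, correlations of the highest order are now allowed for fractional weights. The result extends to $0<q<1$, where the density of a weight may be unbounded near zero.

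\subsubsection{Exact recovery without initialization}
The algorithm builds its own starting points from pairs of samples. It then determines exactly which samples contain each feature, and obtains $A^*$ by linear algebra. It does not need to know $r,k,m$ or $\lambda$, and the guarantee does not depend on the condition number of $A^*$.

\subsubsection{Matching lower bounds}
Using the duality between points and planes in a finite projective space, we show that $A^*$ is not identifiable at $m=2kD/r^2$, even for binary weights with $\lambda=6/7$. A second example shows that the exponent of $\lambda$ must be at least $1+1/q$. Both hold for algorithms with unlimited samples and time.

\section{Related Work}

\textbf{Guarantees for NMF.}
\citet{LLR16} analyzed alternating updates from a warm start with independent weights. The closest work to ours is \citet{LL17}, and we know of no later improvement of \eqref{eq:old} under its hypotheses. We take from it the model and the idea of decoding with decreasing thresholds. Other approaches to correlated weights restrict the feature matrix, through anchor words \citep{AGM12} or expansion \citep{AHJK12}. \citet{HFS16} prove identifiability when the feature matrix is sufficiently scattered. We require only linearly independent features.

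\medskip\noindent\textbf{Dictionary learning.}
\citet{SWW12} recover a full-rank dictionary with random sparse coefficients by finding sparse vectors in the row space of the data and selecting the sparsest. We follow this outline. \citet{QSW14} search for such a vector by alternating thresholding and projection, as our refinement step does. For independent Bernoulli--Gaussian coefficients, \citet{SQW15} handle linear sparsity, which is more than our pairwise conditions give for that distribution.

Reweighting the data by their inner products with two fixed samples is an idea of \citet{AGMM15}. \citet{AV18} use longer products of this kind, followed by a test of each candidate. Our seed step is a whitened version of these statistics. Both works assume incoherent dictionaries and centered coefficients. The first needs nearly pairwise independent supports, and the second needs a portion of the supports to be random. \citet{BKS15} allow dependent coefficients under conditions on higher moments. Here we assume nothing about the joint law beyond sparsity and second moments, and there are no random signs to cancel cross terms.

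\medskip\noindent\textbf{Identifiability.}
\citet{CG19} give deterministic conditions for identifying a complete dictionary. \citet{CSXWY25} prove identifiability for sparse non-negative weights with low co-occurrence and incoherent features. The duality behind our first lower bound is a classical fact of projective geometry.

\section{Problem and Definitions}

We observe $n$ independent samples $y^{(t)}=A^*x^{(t)}$, where $x^{(t)}$ is drawn from an unknown distribution $\mu$. In matrix form, $Y=A^*X$. Throughout, $A^*\in\R^{W\times D}$ has full column rank, as the pseudo-inverse decoding of \citet{LL17} also requires. Its entries may have either sign. The goal is to recover its columns up to order and positive scaling.

The next two definitions are those of \citet{LL17}, except that we also allow $q<1$.

\begin{defn}[General correlation conditions]
Let $\Delta=\E_\mu[xx^\top]$ and $k,\lambda>0$. The distribution $\mu$ is $(r,k,m,\lambda)$-GCC if
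\begin{enumerate}
\item $x\in[0,1]^D$ and $\|x\|_1\le r$ almost surely;
\item $\Delta_{ii}\le 2k/D$ for all $i$;
\item $\Delta_{ij}\le m/D^2$ for all $i\ne j$;
\item $\Delta\succeq(\lambda k/D)I$.
\end{enumerate}
\end{defn}

\begin{defn}[Decay condition]
The distribution $\mu$ has decay of order $q>0$ if $\Pr_\mu[x_i\le\alpha\mid x_i\ne0]\le\alpha^q$ for all $i$ and all $\alpha>0$. Order $q=\infty$ means $x\in\{0,1\}^D$.
\end{defn}

Decay of one order implies decay of every smaller order. Conditions 2 and 4 give $\lambda\le2$. Under decay, each $x_i$ exceeds any $\alpha<1$ with positive probability, so $r\ge1$.

\paragraph{Notation.}
We treat a vector in $\R^n$ as a function of the sample index $t$, and multiply such vectors entrywise. From now on, except in the lower bounds, $x_i\in\R^n$ is the $i$-th row of $X$. The symbols $\E$ and $\Pr$ without a subscript refer to a uniformly random $t\in[n]$. We write
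\[
\ip fg=\E[fg],\qquad \|f\|^2=\E[f^2],\qquad d_i=\|x_i\|^2,
\]
and keep $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ for the usual norms.

The matrices $Y$ and $X$ have the same row space $V$. Let $\Pi=Y^\dagger Y$ be the orthogonal projection onto $V$, and let $K_t$ be the $t$-th column of $n\Pi$. Then $K_t\in V$ and
\begin{equation}\label{eq:rep}
\ip{K_t}{g}=g(t)\qquad\text{for all }g\in V.
\end{equation}
The threshold map $\phi_\alpha(z)=z\,\one_{z\ge\alpha}$ acts entrywise.

\section{Algorithm}

Algorithm~\ref{alg} searches $V$ for the rows of $X$. Each pair of samples produces a set $S\subseteq[n]$, which is a guess for the support of one row. An eigenvalue test then screens the guesses.

\begin{algorithm}[h]
\caption{Seed, Vote, Refine, Test}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Data $Y$, number of rounds $T$, thresholds $\alpha_l=2^{-l}\alpha_0$ for $0\le l\le T$
\FOR{$(a,b)\in[n]^2$}
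\STATE (Seed) $f\leftarrow\Pi(K_aK_b)$. Skip the pair if $f=0$.
\STATE (Vote) For each $t$, let $\zeta(t)$ be the lowest weighted median of the numbers $K_t(s)/f(s)$, where each $s$ with $f(s)\ne0$ has weight $f(s)^2$.
\STATE Skip the pair if $\max_t\zeta(t)\le0$. Otherwise $z_0\leftarrow\zeta/\max_t\zeta(t)$.
\STATE (Refine) $z_{l+1}\leftarrow\Pi\,\phi_{\alpha_l}(z_l)$ for $l=0,\dots,T-1$.
\STATE $S\leftarrow\{t:z_T(t)\ge D\alpha_T\}$.
\STATE (Test) Accept $S$ if the largest eigenvalue of $\Pi\diag(\one_S)\Pi$ is $1$ and the second largest is at most $1/2$. In that case, let $L_S$ be the top eigenspace, which is a line.
\ENDFOR
\STATE Scan the accepted sets by increasing size, and keep the first $D$ distinct lines $L_S$.
\STATE From each line take a vector whose entry of largest magnitude is $1$. Let $\widehat X$ have these rows.
\ENSURE $A\leftarrow Y\widehat X^\dagger$
\end{algorithmic}
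\end{algorithm}

An eigenvector with eigenvalue $1$ is just a non-zero vector of $V$ that vanishes outside $S$. The test can be run without computing eigenvalues. Let $G$ be the Gram matrix of a basis of $V$, and let $G'$ be its Gram matrix after the entries in $S$ are set to zero. Then $S$ is accepted exactly when $G'$ is singular and $G-2G'$ has one positive eigenvalue, and symmetric elimination decides both. With linear-time weighted medians, the algorithm uses $O(nDW+n^4T+n^3D^2)$ arithmetic operations and comparisons.

\section{Result for a Simplified Case}

We begin with binary weights, for which the role of the correlation bound is easiest to see.

\begin{thm}[Main, binary]\label{thm:binary}
There are absolute constants $c,C>0$ with the following property. Let $\mu$ be an $(r,k,m,\lambda)$-GCC distribution on $\{0,1\}^D$, let $\delta\in(0,1)$, and suppose that
\[
m\le c\,\frac{kD\lambda^2}{r^2},\qquad n\ge C\,\frac{Dr^2}{k\lambda^2}\log\frac{2D}{\delta}.
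\]
Run Algorithm~\ref{alg} with $\alpha_0=1/300$ and $T=\lceil\log_2(2nD^2/\delta)\rceil$. With probability at least $1-\delta$, it outputs $A^*$ exactly, up to the order of the columns.
\end{thm}

For example, a uniformly random $s$-sparse binary vector has $k=r=s$, $m\le s^2$ and $\lambda\ge1/2$ when $s\le D/2$. The theorem then allows $s$ of order $D^{1/3}$, while \eqref{eq:old} allows order $D^{1/6}$. For $s=1$ the sample size is $O(D\log D)$, and this many samples are needed merely to see every feature once.

\subsection{Intuition}

Fix a feature $i$. No other feature appears in many of the samples that contain $i$. As a result, a vector $g\in V$ orthogonal to $x_i$ has little of its energy on those samples:
\begin{equation}\label{eq:informal}
\E[x_ig^2]\le\tau\|g\|^2,\qquad\text{where }\tau\approx\frac{rm}{kD\lambda}.
\end{equation}
By \eqref{eq:rep}, we have $d_iK_t=x_i(t)\,x_i+d_ih_t$, where $h_t\in V$ is orthogonal to $x_i$ and $\|h_t\|^2=O(rD/(k\lambda))$. So a random sample $s$ containing feature $i$ gives an estimate $d_iK_t(s)$ of $x_i(t)$. By \eqref{eq:informal}, its mean squared error is at most
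\[
d_i\tau\|h_t\|^2=O\left(\frac{mr^2}{kD\lambda^2}\right).
\]
Our assumption on $m$ makes this a small constant. Hence, for every $t$, most of the samples that contain feature $i$ agree on whether $t$ contains it. The difficulty is to find these samples in the first place.

\subsection{Proof Sketch}

\paragraph{Seed.}
Suppose that $a$ and $b$ are random samples containing feature $i$. The product $K_aK_b$ has a component along $x_i$, and its main error term is $h_ah_b$. This term can be large, but we show that its projection onto $V$ is small on average. The proof applies \eqref{eq:informal} both to feature $i$ and to each other feature. So some pair gives a vector $f$ that approximates a multiple of $x_i$ in mean square (Lemma~\ref{lem:seed}).

\paragraph{Vote.}
A small mean squared error could still hide a whole feature that is much rarer than $i$. However, the weights $f^2$ lie mostly on samples containing $i$. The weighted median therefore follows the majority described above, and estimates $x_i(t)$ well for every $t$ (Lemma~\ref{lem:vote}).

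\paragraph{Refine.}
Thresholding removes most of the error outside the support of $x_i$, and little of the error lies inside it. Each round halves our bound on the error, until the support can be read off (Lemmas~\ref{lem:step} and~\ref{lem:support}).

\paragraph{Test.}
A vector $g\in V$ with small support has a large third moment. We show that this forces its support to carry nearly all the energy of some $x_j$. Unless $g$ is a multiple of $x_j$, the support then carries most of the energy of a two-dimensional subspace, and the test rejects it (Lemma~\ref{lem:test}).

\section{More General Results}

\subsection{Result for General $x$}

For fractional weights, a threshold also erases small true entries. The next theorem shows that this costs no power of $D$ or $r$.

\begin{thm}[Main]\label{thm:main}
Let $q\in(0,\infty]$ and $\bar q=\min\{q,1\}$. There are constants $c,C>0$, depending only on $\bar q$, with the following property. Let $\mu$ be $(r,k,m,\lambda)$-GCC with decay of order $q$, let $\delta\in(0,1)$, and suppose that
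\[
m\le c\,\frac{kD\lambda^{1+1/\bar q}}{r^2},\qquad
n\ge C\,\frac{Dr^2}{k\lambda^{1+1/\bar q}}\log\frac{2D}{\delta}.
\]
Run Algorithm~\ref{alg} with $\alpha_0=\bar q/300$ and $T=\lceil\log_2D+\bar q^{-1}\log_2(2nD/\delta)\rceil$. With probability at least $1-\delta$, its output is
\[
A=A^*\Sigma P
\]
for a permutation matrix $P$ and a diagonal matrix $\Sigma$ with $\frac12I\preceq\Sigma\preceq I$.
\end{thm}

For $q\ge1$, the constants are absolute and the condition is \eqref{eq:new}. The tool that handles small weights is the inequality
\[
\E|g|^3=O\Big(\sqrt{D/(k\lambda)}\Big)\,\|g\|^3\qquad\text{for all }g\in V,
\]
proved in Lemma~\ref{lem:exp}. It saves a factor $\sqrt r$ over the bound obtained from $\|g\|_\infty$, and it prevents the error from concentrating on the few samples where a weight is small but non-zero.

\subsection{Optimality of the Correlation Bound}

We call $(r,k,m,\lambda,q,D)$ \emph{ambiguous} if there are two models $(A^*,\mu)$ and $(A',\mu')$ with these parameters that give $y$ the same distribution, although $A'$ is not obtained by scaling and permuting the columns of $A^*$. No algorithm can recover the features with probability above $1/2$ in both models.

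\begin{thm}[Lower bounds]\label{thm:lower}
For every $q\in(0,\infty]$, the following parameters are ambiguous, even with non-negative feature matrices.
\begin{enumerate}
\item $k=r=s+1$, $\lambda=6/7$ and $m=2kD/r^2$, for any prime power $s$ and any multiple $D$ of $s^3+s^2+s+1$.
\item $k=1$, $r=2$ and $m=kD(2\lambda)^{1+1/q}$, for any $\lambda\in(0,1/3]$ and any even $D$.
\end{enumerate}
\end{thm}

Consider any sufficient condition of the form $m\le c\,kD\lambda^{u}/r^{v}$. Letting $s\to\infty$ in the first part gives $v\ge2$, and letting $\lambda\to0$ in the second gives $u\ge1+1/q$. Letting $D\to\infty$ in either shows that the exponent of $D$ cannot be raised. Thus Theorem~\ref{thm:main} has the optimal exponents of $D$ and $r$ for every $q$, and the optimal exponent of $\lambda$ for every $q\le1$.

Several questions remain. For $q>1$, we only locate the best exponent of $\lambda$ between $1+1/q$ and $2$. The two lower bounds vary $r$ and $\lambda$ separately, and the first does not apply to algorithms that are given a warm start. Finally, our analysis is for noiseless data and for Algorithm~\ref{alg}. It does not extend the noise guarantee of \citet{LL17}, or show that \textsf{AND} itself succeeds under \eqref{eq:new}.

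\appendix
\section{Complete Proofs}

Since decay of order $q$ implies decay of order $\bar q$, we assume $q=\bar q\le1$ until Section~\ref{app:lower}. The constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $q$, and in particular not on $c$. We first choose $c$ small enough in terms of $q$, and then choose $C$ large enough. Set
\[
p=\frac kD,\quad \sigma=\frac{\lambda p}{2},\quad \beta=\frac{2cp\lambda^{1+1/q}}{r^2},\quad B=\frac{24}{q},\quad
\tau=2(1+B)\frac{r\beta}{\sigma},\quad \theta=\sqrt c\,\lambda^{1/q},
\]
and $\omega=(\delta/(2nD))^{1/q}$. Then $\tau=8(1+B)c\lambda^{1/q}/r$. Because $\lambda\le2$, $r\ge1$ and $q\le1$,
\begin{equation}\label{eq:par}
\frac{r\tau p}{\sigma}=O(c),\qquad r\tau=O(c),\qquad \frac\tau\theta=O(\sqrt c),\qquad p\theta^q=2c^{q/2}\sigma .
\end{equation}
For small $c$ we also have $\beta\le\sigma$, $\theta\le1$ and $4r\tau\le1$.

The randomness of the data is used only in the following lemma.

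\begin{lem}[Sample]\label{lem:sample}
With probability at least $1-\delta$, the following hold for all $i$ and all $j\ne i$.
\begin{enumerate}
\item[(S1)] $\|\sum_lu_lx_l\|^2\ge\sigma\|u\|_2^2$ for all $u\in\R^D$.
\item[(S2)] $\ip{x_i}{x_j}\le\beta$ and $\sigma\le d_i\le4p$.
\item[(S3)] $\Pr[0<x_i\le\alpha]\le Bd_i\alpha^q$ for all $\alpha\ge\theta$. In particular, $d_i\le\E[x_i]\le\Pr[x_i\ne0]\le Bd_i$.
\item[(S4)] $M_i:=\max_tx_i(t)\ge1/2$, and every non-zero entry of $x_i$ exceeds $\omega$.
\end{enumerate}
\end{lem}

We fix a sample with these properties. By (S1), the Gram matrix of $x_1,\dots,x_D$ is at least $\sigma I$. Hence for all $w\in\R^n$ and $t\in[n]$,
\begin{equation}\label{eq:proj}
\|\Pi w\|^2\le\frac1\sigma\sum_j\ip{w}{x_j}^2,\qquad
\|K_t\|^2\le\frac1\sigma\sum_jx_j(t)^2\le\frac{\min\{r,D\}}{\sigma}.
\end{equation}
Let $V_i=\{g\in V:\ip g{x_i}=0\}$, and let $Q_i$ be the orthogonal projection of $\R^n$ onto $V_i$. Thus
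\begin{equation}\label{eq:split}
\Pi w=\frac{\ip w{x_i}}{d_i}\,x_i+Q_iw .
\end{equation}

\begin{lem}[Expectation]\label{lem:exp}
Let $g\in V$ with $\|g\|=1$, and put $w_j=\ip g{x_j}/\sqrt{d_j}$.
\begin{enumerate}
\item[(a)] If $g\in V_i$, then $\E[x_ig^2]\le\tau$.
\item[(b)] $(\E|g|^3)^2\le\sigma^{-1}\min\{9,\ 2r(\tau+\max_jw_j^2)\}$.
\item[(c)] If $g\in V_i$, then $\E[g^2\one_{x_i\ne0}]=O(c^{q/6})$.
\item[(d)] If $g\in V_i$, then $\E[|g|\,x_i\one_{x_i\le\alpha}]=O(c^{q/4})\,\alpha\sqrt\sigma$ for every $\alpha>0$.
\end{enumerate}
\end{lem}

\paragraph{Organization.}
Sections~\ref{app:seed}--\ref{app:test} analyze the steps of the algorithm, and Section~\ref{app:main} combines them. The two lemmas above are proved in Section~\ref{app:exp}, independently of those sections. Section~\ref{app:lower} contains the lower bounds.

\subsection{Seeding and Voting}\label{app:seed}

Fix $i$ and write $h_t=Q_iK_t$. By \eqref{eq:rep}, \eqref{eq:proj}, \eqref{eq:split} and Lemma~\ref{lem:exp}(a), every $t$ satisfies
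\begin{equation}\label{eq:K}
d_iK_t=x_i(t)\,x_i+d_ih_t,\qquad \|h_t\|^2\le\frac r\sigma,\qquad \E[x_ih_t^2]\le\frac{r\tau}{\sigma}=\frac{O(c)}{d_i}.
\end{equation}
Let $a$ and $b$ be independent random indices, each equal to $t$ with probability proportional to $x_i(t)$. We write $\E_a$ and $\E_b$ for expectations over them.

\begin{lem}[Product of errors]\label{lem:product}
$\E_a\E_b\|\Pi(h_ah_b)\|=O(c)\,d_i^{-3/2}$.
\end{lem}

\begin{proof}
We start with two facts about $h_a$. First, for any $g\in\R^n$ we have $\ip{h_a}{g}=\ip{K_a}{Q_ig}=(Q_ig)(a)$. Lemma~\ref{lem:exp}(a) therefore gives
\begin{equation}\label{eq:cov}
\E_a\ip{h_a}{g}^2=\frac{\E[x_i(Q_ig)^2]}{\E[x_i]}\le\frac{\tau}{d_i}\|g\|^2 .
\end{equation}
Second, define
\[
\xi_{a,j}=\ip{h_a}{x_j}=x_j(a)-x_i(a)\frac{\ip{x_i}{x_j}}{d_i}.
\]
This is zero for $j=i$. For $j\ne i$, both terms of the difference lie in $[0,1]$, and both have mean $\ip{x_i}{x_j}/\E[x_i]$ over $a$. Since $\sum_j\ip{x_i}{x_j}\le r\E[x_i]$, we get
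\begin{equation}\label{eq:xi}
|\xi_{a,j}|\le1,\qquad \E_a|\xi_{a,j}|\le\frac{2\beta}{d_i},\qquad \sum_j\E_a|\xi_{a,j}|\le2r .
\end{equation}

For each $j$, let $v_j=Q_j(x_j^2)$ and $R_j=Q_j\diag(x_j)Q_j$. Lemma~\ref{lem:exp}(a) implies
\begin{equation}\label{eq:vR}
0\preceq R_j\preceq\tau I,\qquad \|v_j\|^2\le\tau d_j .
\end{equation}
The second bound holds because $\ip{x_j^2}{g}^2\le\E[x_j^3]\,\E[x_jg^2]\le d_j\tau$ for every unit $g\in V_j$.

By \eqref{eq:proj}, it suffices to bound the vector $\psi\in\R^D$ with entries $\psi_j=\E[x_jh_ah_b]$. Substituting $h_a=(\xi_{a,j}/d_j)x_j+Q_jh_a$, and likewise for $h_b$, gives
\[
\psi_j=\frac{\E[x_j^3]}{d_j^2}\,\xi_{a,j}\xi_{b,j}
+\frac{\xi_{a,j}}{d_j}\ip{v_j}{h_b}
+\frac{\xi_{b,j}}{d_j}\ip{v_j}{h_a}
+\ip{h_a}{R_jh_b}.
\]
Call the four resulting vectors $\psi^{(1)},\dots,\psi^{(4)}$. We bound them in turn.
\begin{enumerate}
\item Since $\E[x_j^3]/d_j^2\le1/\sigma$, independence and \eqref{eq:xi} give
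\[
\E_a\E_b\|\psi^{(1)}\|_2\le\E_a\E_b\|\psi^{(1)}\|_1\le\frac1\sigma\sum_j(\E_a|\xi_{a,j}|)^2\le\frac{4r\beta}{\sigma d_i}\le\frac{\tau}{d_i}.
\]
\item By \eqref{eq:cov}, \eqref{eq:xi} and \eqref{eq:vR},
\[
\E_a\E_b\|\psi^{(2)}\|_2^2\le\sum_j\frac{\E_a\xi_{a,j}^2}{d_j^2}\cdot\frac{\tau^2d_j}{d_i}\le\frac{2r\tau^2}{\sigma d_i}.
\]
The same bound holds for $\psi^{(3)}$.
\item By \eqref{eq:cov} and $R_j^2\preceq\tau R_j$,
\[
\E_a\ip{h_a}{R_jh_b}^2\le\frac{\tau^2}{d_i}\E[x_j(Q_jh_b)^2]
\le\frac{\tau^2}{d_i}\left(2\E[x_jh_b^2]+\frac{2\xi_{b,j}^2}{\sigma}\right).
\]
We have $\sum_j\E[x_jh_b^2]\le r\|h_b\|^2\le r^2/\sigma$. Together with \eqref{eq:xi}, this yields
\[
\E_a\E_b\|\psi^{(4)}\|_2^2\le\frac{\tau^2(2r^2+4r)}{\sigma d_i}.
\]
\end{enumerate}
As $d_i\ge\sigma$ and $r\ge1$, these bounds give $\E_a\E_b\|\psi\|_2=O(r\tau/\sqrt{\sigma d_i})$. Hence
\[
\E_a\E_b\|\Pi(h_ah_b)\|=O\left(\frac{r\tau d_i}{\sigma}\right)d_i^{-3/2}=O(c)\,d_i^{-3/2},
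\]
where the last step uses $d_i\le4p$ and \eqref{eq:par}.
\end{proof}

\begin{lem}[Seed]\label{lem:seed}
There is a pair $(a,b)$ such that some positive multiple $f$ of $\Pi(K_aK_b)$ satisfies $\|f-x_i\|^2=O(c)\,d_i$.
\end{lem}

\begin{proof}
We have $x_i(a)\le1$ and $\E_ax_i(a)=d_i/\E[x_i]\ge1/B$. So $x_i(a)\ge1/(2B)$ with probability at least $1/(2B)$, and this holds for both $a$ and $b$ with probability at least $1/(4B^2)$. By Lemma~\ref{lem:product} and Markov's inequality, $\|\Pi(h_ah_b)\|=O(c)d_i^{-3/2}$ except with probability at most $1/(8B^2)$. Fix a pair for which both events occur. By \eqref{eq:K} and \eqref{eq:split},
\[
d_i^2\,\Pi(K_aK_b)=\kappa x_i+x_i(a)x_i(b)\,v_i+d_i\,\Pi\big(x_i(a)\,x_ih_b+x_i(b)\,x_ih_a\big)+d_i^2\,\Pi(h_ah_b),
\]
where $\kappa=x_i(a)x_i(b)\E[x_i^3]/d_i$. Cauchy--Schwarz gives $\E[x_i^3]\ge d_i^2/\E[x_i]\ge d_i/B$, so $\kappa\ge1/(4B^3)$.

Each of the other three terms has norm $O(\sqrt{cd_i})$. For the first, use \eqref{eq:vR}. For the second, use $\|x_ih_t\|^2\le\E[x_ih_t^2]$ and \eqref{eq:K}. For the third, use the choice of the pair. Dividing by $\kappa$ proves the lemma.
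\end{proof}

\begin{lem}[Vote]\label{lem:vote}
The pair from Lemma~\ref{lem:seed} is not skipped, and it gives $\|z_0-x_i/M_i\|_\infty=O(\sqrt c)$.
\end{lem}

\begin{proof}
Multiplying $f$ by a positive number does not change $z_0$, so we may assume $\|f-x_i\|^2=O(c)d_i$. Then $\|f\|\ge(1-O(\sqrt c))\sqrt{d_i}>0$. Let $\nu$ be the probability distribution on $[n]$ proportional to $f^2$, and let $F=\{s:x_i(s)\ge1/(100B)\}$. By (S3), $\E[x_i^2\one_{F^c}]\le d_i/100$. Thus $\|f\one_{F^c}\|\le(1/10+O(\sqrt c))\sqrt{d_i}$, and $\nu(F^c)\le1/8$ for small $c$.

Fix any $t$. By \eqref{eq:K}, $d_iK_t-x_i(t)f=x_i(t)(x_i-f)+d_ih_t$. Therefore
\begin{align*}
\sum_{s\in F,\ f(s)\ne0}\nu(s)\left(\frac{d_iK_t(s)}{f(s)}-x_i(t)\right)^2
&\le\frac{\E[\one_F(d_iK_t-x_i(t)f)^2]}{\|f\|^2}\\
&\le\frac{2\|x_i-f\|^2+200B\,d_i^2\,\E[x_ih_t^2]}{\|f\|^2}=O(c).
\end{align*}
By Markov's inequality, $d_iK_t(s)/f(s)$ is within $O(\sqrt c)$ of $x_i(t)$ on a set of $\nu$-measure at least $3/4$. Every median lies in the same interval, so $\|d_i\zeta-x_i\|_\infty=O(\sqrt c)$. In particular $d_i\max_t\zeta(t)=M_i+O(\sqrt c)$, and the claim follows from $M_i\ge1/2$.
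\end{proof}

\subsection{Refinement}

\begin{lem}[One round]\label{lem:step}
Let $\alpha>0$ and $z=\kappa x_i+h$, where $\kappa\in[1/2,3]$, $h\in V_i$ and $\|h\|\le\alpha\sqrt\sigma/48$. Then $\Pi\phi_\alpha(z)=\kappa'x_i+h'$, where $h'\in V_i$ and
\[
|\kappa'-\kappa|\le3B\alpha,\qquad \|h'\|\le\alpha\sqrt\sigma/96 .
\]
\end{lem}

\begin{proof}
Let $w=\phi_\alpha(z)-\kappa x_i$. By \eqref{eq:split}, $\kappa'-\kappa=\ip w{x_i}/d_i$ and $h'=Q_iw$. At each sample, one of three cases occurs.
\begin{enumerate}
\item $z\ge\alpha$. Then $w=h$. If also $x_i=0$, then $h\ge\alpha$.
\item $z<\alpha$ and $\kappa x_i>2\alpha$. Then $x_i\ne0$ and $-h>\kappa x_i/2$, so $|w|=\kappa x_i\le2|h|$.
\item $z<\alpha$ and $\kappa x_i\le2\alpha$. Then $|w|=\kappa x_i$ and $x_i\le4\alpha$.
\end{enumerate}
In all cases $|w|\le2|h|+2\alpha$. Hence $|\kappa'-\kappa|\le2\|h\|/\sqrt{d_i}+2B\alpha\le3B\alpha$.

The three cases also give
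\[
|w|\le|h|\one_{|h|\ge\alpha}+2|h|\one_{x_i\ne0}+3x_i\one_{x_i\le4\alpha}.
\]
For the first term, Lemma~\ref{lem:exp}(b) yields
\[
\E[h^2\one_{|h|\ge\alpha}]\le\frac{\E|h|^3}{\alpha}\le\frac{3\|h\|^3}{\alpha\sqrt\sigma}\le\frac{\|h\|^2}{16}.
\]
Let $g\in V_i$ be a unit vector. Applying Lemma~\ref{lem:exp}(c) to $h$ and Lemma~\ref{lem:exp}(d) to $g$, we obtain
\[
|\ip wg|\le\left(\tfrac14+O(c^{q/12})\right)\|h\|+O(c^{q/4})\,\alpha\sqrt\sigma\le\alpha\sqrt\sigma/96
\]
for small $c$. Taking the supremum over $g$ bounds $\|Q_iw\|$.
\end{proof}

\begin{lem}[Exact support]\label{lem:support}
For the pair from Lemma~\ref{lem:seed}, the algorithm computes the set $S_i=\{t:x_i(t)\ne0\}$.
\end{lem}

\begin{proof}
The first round is treated separately, since $z_0$ need not lie in $V$. Let $\kappa_0=1/M_i\in[1,2]$. By Lemma~\ref{lem:vote}, $\|z_0-\kappa_0x_i\|_\infty\le\alpha_0/2$ for small $c$. Put $w=\phi_{\alpha_0}(z_0)-\kappa_0x_i$. Where $z_0\ge\alpha_0$, we have $|w|\le\alpha_0/2\le\kappa_0x_i$. Elsewhere $|w|=\kappa_0x_i\le3\alpha_0/2$. Thus $|w|\le\min\{2x_i,3\alpha_0/2\}$ at every sample.

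For $l\ge1$, write $z_l=\kappa_lx_i+g_l$ with $g_l\in V_i$. The bound on $w$ gives $|\kappa_1-\kappa_0|\le3B\alpha_0$. By Lemma~\ref{lem:exp}(a), (S3) and \eqref{eq:par}, it also gives
\[
\|g_1\|\le\sup_{g\in V_i,\ \|g\|\le1}2\E[x_i|g|]\le2\sqrt{Bd_i\tau}=O(\sqrt{c\sigma})\le\alpha_1\sqrt\sigma/48 .
\]
Note that $\sum_{l\ge0}3B\alpha_l=6B\alpha_0<1/2$. By induction with Lemma~\ref{lem:step}, we have $\kappa_l\in[1/2,3]$ and $\|g_l\|\le\alpha_l\sqrt\sigma/48$ for all $1\le l\le T$.

By \eqref{eq:rep} and \eqref{eq:proj}, $\|g_T\|_\infty\le\sqrt{D/\sigma}\,\|g_T\|<D\alpha_T$. The choice of $T$ ensures that $D\alpha_T\le\omega/300$. If $x_i(t)=0$, then $z_T(t)<D\alpha_T$. Otherwise (S4) gives $z_T(t)\ge\omega/2-D\alpha_T\ge D\alpha_T$.
\end{proof}

\subsection{Testing}\label{app:test}

\begin{lem}[Test]\label{lem:test}
Every $S_i$ is accepted, with $L_{S_i}=\R x_i$. Conversely, if a set $S$ with $|S|\le4Bpn$ is accepted, then $L_S=\R x_j$ for some $j$.
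\end{lem}

\begin{proof}
The matrix $\Pi\diag(\one_S)\Pi$ vanishes on $V^\perp$, and its quadratic form on $V$ is $g\mapsto\E[g^2\one_S]$. For $S=S_i$, the vector $x_i$ has eigenvalue $1$. By Lemma~\ref{lem:exp}(c), the form is at most $\|g\|^2/2$ on $V_i$. This proves the first claim.

For the converse, let $g$ be a unit vector in $L_S$, so that $g$ vanishes outside $S$. H\"older's inequality gives $1\le(\E|g|^3)^{2/3}(|S|/n)^{1/3}$, and hence $(\E|g|^3)^2\ge1/(4Bp)$. By Lemma~\ref{lem:exp}(b) and \eqref{eq:par}, some $j$ satisfies
\[
\tau+w_j^2\ge\frac{\sigma}{8Bpr}=\Omega(\tau/c).
\]
For small $c$, this implies $w_j^2=\Omega(\tau/c)$.

Write $g=w_jx_j/\sqrt{d_j}+h$ with $h\in V_j$. Outside $S$, we have $h=-w_jx_j/\sqrt{d_j}$. This has two consequences. First, by Lemma~\ref{lem:exp}(a),
\[
\E[x_j^3\one_{S^c}]\le\frac{d_j}{w_j^2}\,\E[x_jh^2]\le\frac{d_j\tau}{w_j^2}=O(c)\,d_j,
\]
so $\E[x_j^2\one_{S^c}]\le(\E[x_j]\,\E[x_j^3\one_{S^c}])^{1/2}=O(\sqrt c)\,d_j$. Second, outside $S$ the vector $h$ vanishes wherever $x_j$ does. By Lemma~\ref{lem:exp}(c),
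\[
\E[h^2\one_{S^c}]\le\E[h^2\one_{x_j\ne0}]=O(c^{q/6})\|h\|^2 .
\]
Since $x_j$ and $h$ are orthogonal, every $g'$ in their span satisfies $\E[g'^2\one_{S^c}]=O(c^{q/6})\|g'\|^2\le\|g'\|^2/4$. If $h\ne0$, the span has dimension two, and the second eigenvalue in the test is at least $3/4$. This contradicts the acceptance of $S$, so $h=0$.
\end{proof}

\subsection{Proof of the Main Theorems}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the event of Lemma~\ref{lem:sample}. By Lemmas~\ref{lem:support} and~\ref{lem:test}, each $S_i$ is computed and accepted. The lines $\R x_i$ are distinct by (S1), and $|S_i|\le4Bpn$ by (S2) and (S3). So the scan finds $D$ distinct lines before it reaches any set larger than $4Bpn$. By Lemma~\ref{lem:test}, these lines are exactly $\R x_1,\dots,\R x_D$.

The rows of $\widehat X$ are therefore the vectors $x_i/M_i$ in some order. That is, $X=\Sigma P\widehat X$ with $\Sigma=\diag(M_1,\dots,M_D)$. Since $\widehat X$ has full row rank, $Y\widehat X^\dagger=A^*\Sigma P$. Finally, $M_i\in[1/2,1]$ by (S4).
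\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
This is the case $q=\infty$, in which $\bar q=1$ and every $M_i$ equals $1$.
\end{proof}

\subsection{Expectation Lemmas}\label{app:exp}

We use the following Chernoff bounds. A sum of independent $[0,1]$-valued variables with mean at most $M$ exceeds $2M$ with probability at most $e^{-M/3}$. A sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $R$, whose mean is at least $MI$, has an eigenvalue below $M/2$ with probability at most $De^{-M/(8R)}$ \citep[Theorem~1.1]{Tro12}. The case $D=1$ is the scalar lower tail.

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Let $\pi_i=\Pr_\mu[x_i\ne0]$. The decay condition gives $\Delta_{ii}\ge\pi_i\int_0^1(1-u^{q/2})\,du=\pi_iq/(q+2)$. Thus
\[
\lambda p\le\Delta_{ii}\le\pi_i\le3\Delta_{ii}/q .
\]

Since $\|x^{(t)}\|_2^2\le r$, property (S1) fails with probability at most $De^{-n\lambda p/(8r)}$. Since $\Delta_{ij}\le\beta/2$, each inequality $\ip{x_i}{x_j}\le\beta$ fails with probability at most $e^{-n\beta/6}$. Each inclusion $d_i\in[\Delta_{ii}/2,2\Delta_{ii}]$ fails with probability at most $2e^{-n\lambda p/8}$. These give (S2).

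For each $i$, except with probability at most $\sum_{l\ge1}e^{-nl\pi_i\theta^q/3}$, we have
\[
\Pr[0<x_i\le l^{1/q}\theta]\le2l\pi_i\theta^q\qquad\text{for all integers }l\ge1 .
\]
Given $\alpha\ge\theta$, take $l=\lceil(\alpha/\theta)^q\rceil$. Then $\Pr[0<x_i\le\alpha]\le4\pi_i\alpha^q\le Bd_i\alpha^q$, which is (S3).

Since $\Pr_\mu[x_i>1/2]\ge(1-2^{-q})\lambda p$, we have $M_i<1/2$ with probability at most $e^{-n(1-2^{-q})\lambda p}$. The probability that some entry of $X$ lies in $(0,\omega]$ is at most $nD\omega^q=\delta/2$. This covers (S4).

Both $\lambda p/r$ and $\pi_i\theta^q\ge c^{q/2}\lambda^2p$ are $\Omega(\beta)$, and $n\beta\ge2cC\log(2D/\delta)$. For large $C$, the total failure probability is at most $\delta/2+O(D^2)e^{-\Omega(n\beta)}\le\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Write $g=\sum_ju_jx_j$. By (S1), $\|u\|_2^2\le1/\sigma$.

\medskip\noindent(a) Let $g'=\sum_{j\ne i}u_jx_j$. By Cauchy--Schwarz, $g'^2\le r\sum_{j\ne i}u_j^2x_j$ at every sample. So (S2) gives $\E[x_ig'^2]\le r\beta/\sigma$. Since $g\in V_i$, we have $u_id_i=-\E[x_ig']$, and therefore
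\[
u_i^2\,\E[x_i^3]\le u_i^2d_i\le\frac{\E[x_i]\,\E[x_ig'^2]}{d_i}\le\frac{Br\beta}{\sigma}.
\]
It follows that $\E[x_ig^2]\le2u_i^2\E[x_i^3]+2\E[x_ig'^2]\le\tau$.

\medskip\noindent(b) Let $\gamma_j=\E[x_jg^2]$. Then $\gamma_j\in[0,1]$ and $\sum_j\gamma_j\le r$. Moreover,
\[
\E|g|^3=\sum_ju_j\,\E[x_jg|g|]\le\|u\|_2\|\gamma\|_2\le\|\gamma\|_2/\sqrt\sigma .
\]
Since $g=w_jx_j/\sqrt{d_j}+Q_jg$, part (a) gives $\gamma_j\le2w_j^2+2\tau$. Hence $\|\gamma\|_2^2\le2r(\tau+\max_jw_j^2)$.

It remains to show that $\|\gamma\|_2^2\le9$. Let $H=\{j:w_j^2\ge\tau\}$. The unit vectors $x_j/\sqrt{d_j}$ have pairwise inner products in $[0,\beta/\sigma]\subseteq[0,\tau/2]$. So the Gram matrix of those with $j\in H$ has norm at most $1+|H|\tau/2$, and
\[
\sum_{j\in H}w_j^2\le1+\frac{|H|\tau}{2}\le1+\frac12\sum_{j\in H}w_j^2 .
\]
Thus $\sum_{j\in H}w_j^2\le2$, which gives $\sum_{j\in H}\gamma_j^2\le\sum_{j\in H}\gamma_j\le4\sum_{j\in H}w_j^2\le8$. For $j\notin H$ we have $\gamma_j\le4\tau$, so $\sum_{j\notin H}\gamma_j^2\le4r\tau\le1$.

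\medskip\noindent(c) By (S2), (S3) and \eqref{eq:par},
\begin{equation}\label{eq:small}
\Pr[0<x_i\le\theta]\le4Bp\theta^q=O(c^{q/2})\,\sigma .
\end{equation}
We use (a) where $x_i>\theta$, and H\"older's inequality with (b) where $0<x_i\le\theta$:
\[
\E[g^2\one_{x_i\ne0}]\le\frac\tau\theta+\left(\frac9\sigma\right)^{1/3}\Pr[0<x_i\le\theta]^{1/3}=O(\sqrt c)+O(c^{q/6}).
\]

\medskip\noindent(d) If $\alpha\le\theta$, the expectation is at most $\alpha\Pr[0<x_i\le\theta]^{1/2}$, and \eqref{eq:small} applies. If $\alpha>\theta$, then by Cauchy--Schwarz, (a) and (S3), its square is at most
\[
\E[x_ig^2]\,\E[x_i\one_{x_i\le\alpha}]\le4B\tau p\,\alpha^{1+q}\le4B\alpha^2\,\frac\tau\theta\,p\theta^q=O(c^{q/2})\,\alpha^2\sigma .
\]
Here we used $\alpha^{q-1}\le\theta^{q-1}$ and \eqref{eq:par}.
\end{proof}

\subsection{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Part 1.} Call the one-dimensional subspaces of $\mathbb F_s^4$ points, and the two-dimensional subspaces lines. There are $N=s^3+s^2+s+1$ points. Each line contains $r=s+1$ points, each point lies on $s^2+s+1$ lines, and two distinct points lie on exactly one line.

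Split the $D$ coordinates into blocks of size $N$, each indexed by the points. To draw $x$, choose a block and a line $L$ uniformly, and let $x$ be the indicator $\one_L$ in that block. The weights are binary, so they have decay of every order. The matrix $\Delta$ is block diagonal, and within a block
\[
\Delta_{ii}=\frac rD,\qquad \Delta_{ij}=\frac rD\cdot\frac1{s^2+s+1}\le\frac{2k}{Dr^2}\quad(i\ne j).
\]
Its smallest eigenvalue is $\Delta_{ii}-\Delta_{ij}\ge\frac67\cdot\frac kD$. So the GCC conditions hold with the stated parameters.

Let $\perp$ refer to the standard bilinear form on $\mathbb F_s^4$. Let $U$ be the block diagonal matrix whose blocks have entries
\[
U_{vw}=\frac1s\left(\one_{v\perp w}-\frac1{s+1}\right).
\]
A line $L$ either lies in the three-dimensional subspace $v^\perp$ or meets it in exactly one point. Hence $(U\one_L)_v$ is $1$ if $L\subseteq v^\perp$, and $0$ otherwise. In other words, $U\one_L=\one_{L^\perp}$. The map $L\mapsto L^\perp$ permutes the lines, so $Ux$ has the same distribution as $x$. In particular $U\Delta U^\top=\Delta$, which shows that $U$ is invertible.

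It follows that $A^*$ and $A'=A^*U$ generate the same distribution of $y$. No entry within a block of $U$ is zero, so $U$ is not a scaled permutation matrix. To make both feature matrices non-negative, take $A^*=I+J$, where $J$ is the all-ones matrix. Each $v^\perp$ contains $s^2+s+1$ points, so the columns of $U$ sum to $1$. Thus $A'=U+J$, which has positive entries.

\medskip\noindent\emph{Part 2.} Let $\rho=(2\lambda)^{1/q}\in(0,1]$, and split the coordinates into pairs. For each pair, with basis vectors $e_1,e_2$, let $x'=e_1$ with probability $1/D$ and $x'=e_2$ with probability $2\lambda/D$. These probabilities sum to $(1+2\lambda)/2<1$, and we set $x'=0$ otherwise. The law of $x'$ is binary and has a diagonal second moment matrix with entries $1/D$ and $2\lambda/D$. So it satisfies all the conditions.

Let $A'$ be block diagonal with blocks $\left(\begin{smallmatrix}1&\rho\\0&1\end{smallmatrix}\right)$, and put $x=A'x'$ and $A^*=I$. Then $A^*x=A'x'$, and $A'$ is not a scaled permutation of $A^*$. It remains to check the conditions for $x$. We have $x\in[0,1]^D$ and $\|x\|_1\le2$. The blocks of its second moment matrix are
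\[
\frac1D\begin{pmatrix}1+2\lambda\rho^2&2\lambda\rho\\2\lambda\rho&2\lambda\end{pmatrix}.
\]
The diagonal entries are at most $2/D$, and the off-diagonal entry equals $m/D^2$. Since $\lambda\le1/3$, for all real $u,v$,
\[
u^2+2\lambda(\rho u+v)^2\ge(1-2\lambda\rho^2)u^2+\lambda v^2\ge\lambda(u^2+v^2),
\]
which gives the eigenvalue condition. Finally, the second coordinate of each pair is binary. The first, given that it is non-zero, equals $\rho$ with probability $2\lambda/(1+2\lambda)$ and equals $1$ otherwise. For finite $q$ this probability is at most $2\lambda=\rho^q$, and for $q=\infty$ we have $\rho=1$. So the decay condition holds.
\end{proof}

\end{document}
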